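\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Om}{\overline{\Omega}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\OT}{\operatorname{OT}_\eps}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\supp}{\operatorname{supp}}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{asu}{Assumption}

\title{Cross-Talk in Sinkhorn Associative Memory:\\ Atom Splitting and Ghost Mass from a Kernel Obstacle Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Sinkhorn associative memory of Mustafi and Mukherjee stores $M$-atom measures and minimizes a log-sum-exp energy over $M$-atom measures. We ask what this energy recalls when the number of atoms is free. We determine the answer to first order in $t=e^{-\beta\Delta_*}$, where $\beta$ is the inverse temperature and $\Delta_*$ is the Sinkhorn divergence to the nearest competing pattern. The stored pattern is perturbed by a functional of L\'evy type, with reweighting, drift, diffusion and jump terms. All four are determined by one obstacle problem in a Gaussian kernel space. The Sinkhorn retrieval error is of order $t^2$, which at least doubles the known exponent, and we find its exact constant. For almost every family of patterns in dimension $d\ge2$, small regularization $\eps$ and large $\beta$, the recalled measure has more than $M$ support points. If optimal transport to the competitor splits an atom, that atom spreads at a rate which converges, as $\eps\to0$, to an optimal sub-Gaussian variance proxy. If the transport is a matching, ghost mass appears at a distance from the pattern that stays bounded below as $\beta\to\infty$ and then $\eps\to0$.
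\end{abstract}

\section{Introduction}

An associative memory stores patterns as low points of an energy and recalls them by descending that energy from a corrupted cue \citep{hopfield}. Since all patterns contribute to one energy, the recalled state usually differs a little from the stored one. This difference is called cross-talk. For log-sum-exp memories of vectors it is easy to describe \citep{ramsauer}. A fixed point is a softmax average of the stored vectors, so each pattern is shifted towards its competitors by an exponentially small amount.

Recent models store probability measures. \citet{tankala} treat Gaussians. \citet{mm} store weighted point clouds $X_1,\dots,X_N$, each with $M$ atoms, in the energy
\begin{equation}\label{eq:E}
E(\xi)=-\frac1\beta\log\sum_{j=1}^N\exp\bigl(-\beta S_\eps(\xi,X_j)\bigr),
\end{equation}
where $S_\eps$ is the Sinkhorn divergence. They minimize $E$ over $M$-atom measures by a spherical Hellinger--Kantorovich (SHK) flow. Their Theorem 3 places the minimizer within Sinkhorn divergence $(N-1)e^{-\beta\Delta}/\beta$ of the stored pattern, where $\Delta$ is a separation margin. In that state space, cross-talk can only move and reweight atoms. However, the energy and the flow make sense for all probability measures, and a noisy query need not have $M$ atoms. We therefore ask: \textit{if the number of atoms is free, what does the memory recall, and is it still an $M$-point cloud?}

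Earlier work points in both directions. Local minimizers of $E$ are Sinkhorn barycenters \citep{luise}, and debiasing is known to counteract entropic blur, with explicit formulas for Gaussians \citep{janati}. For clouds whose atoms move with fixed weights, the local Sinkhorn geometry tends to the Wasserstein geometry as $\eps\to0$ \citep{mordant}. On the other hand, \citet{lls} observe numerically that Sinkhorn barycenters form spikes and that Sinkhorn geodesics split mass. That paper and \citet{llmst} expand $S_\eps$ around the diagonal for a given perturbation. To our knowledge, the perturbation that a barycenter or a memory selects at a discrete measure has not been identified. We identify it, with the following results.

\begin{itemize}
\item \textbf{Sharp retrieval error.} The error is $O(e^{-2\beta\Delta_*})$, where $\Delta_*\ge\Delta$ is the divergence to the nearest competitor. The bound also holds for the $M$-atom minimizer of Mustafi and Mukherjee, and the exponent is optimal.
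\item \textbf{Exact first-order form of cross-talk.} For all patterns and every $\eps>0$, the first-order perturbation has L\'evy--Khintchine form and is determined by an obstacle problem. An explicit inequality decides whether it does more than move and reweight atoms.
\item \textbf{Splitting and ghosts at small regularization.} For generic patterns in dimension at least two, it does more. We compute the limiting spread of split atoms and locate ghost mass away from the pattern.
\end{itemize}

We use the kernel change of variables of \citet{feydy}, as developed by \citet{llmst} and \citet{hardion}. Our obstacle problem and its Hermite interpolation test are analogues of the minimal-norm certificate and the vanishing-derivatives precertificate that \citet{duval} introduced for sparse deconvolution. The fact that a positivity condition forces L\'evy--Khintchine form is classical \citep{courrege}.

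\section{Setting and notations}\label{sec:setting}

Let $\Omega\subset\R^d$ be open, bounded and convex. Let $\cP$ be the set of probability measures on $\Om$, with the weak topology. For $\eps>0$, put
\begin{gather*}
\OT(\mu,\nu)=\min_{\pi\in\Pi(\mu,\nu)}\int\tfrac12|x-y|^2\,d\pi+\eps\KL(\pi\,|\,\mu\otimes\nu),\\
S_\eps(\mu,\nu)=\OT(\mu,\nu)-\tfrac12\OT(\mu,\mu)-\tfrac12\OT(\nu,\nu).
\end{gather*}
The patterns $X_1,\dots,X_N$, $N\ge2$, are distinct, and each has exactly $M\ge2$ atoms, all in $\Omega$. Write $F_j=S_\eps(\cdot,X_j)$, and let $w_j(\xi)=e^{-\beta F_j(\xi)}/\sum_le^{-\beta F_l(\xi)}$ be the Gibbs weights. We study the recall of one pattern $X=X_i=\sum_mb_m\delta_{y_m}$. Set $Y=\{y_1,\dots,y_M\}$, $d_Y(x)=\operatorname{dist}(x,Y)$, $s=\min_{m\ne n}|y_m-y_n|$, and
\[
\Delta_j=F_j(X),\qquad \Delta_*=\min_{j\ne i}\Delta_j,\qquad J=\{j\ne i:\Delta_j=\Delta_*\},\qquad t=e^{-\beta\Delta_*}.
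\]

The basin of $X$ is $B=\{\xi\in\cP:F_i(\xi)\le r\}$. Let $u_\xi$ be the first variation of $E$, centered so that $\int u_\xi\,d\xi=0$. We call $\xi\in B$ a \textit{memory} if $u_\xi\ge0$ on $\Om$. Every local minimizer of $E$ on $\cP$ that lies in $B$ is a memory. The SHK reaction rate is a positive multiple of $-u_\xi$, so the definition says that this rate is nowhere positive.

Let $k(x,y)=k_y(x)=e^{-|x-y|^2/2\eps}$, and write $k*\mu=\int k_y\,d\mu(y)$. Let $\cH$ be the reproducing kernel Hilbert space of $k$ on $\R^d$, with norm $\|\cdot\|$ and inner product $\langle\cdot,\cdot\rangle$. Its elements are analytic, and we identify them with their restrictions to $\Om$. In terms of the Schr\"odinger potentials $f_{\mu,\nu}$, normalized as in Appendix \ref{app:kernel}, define
\[
p=e^{-f_{X,X}/\eps},\qquad \alpha=X/p,\qquad K\phi=\frac{k*(\phi\alpha)}{p},\qquad U=\frac1\eps\sum_{j\in J}\bigl(f_{X,X}-f_{X,X_j}\bigr).
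\]
Then $p=k*\alpha$, and $K$ is the Markov operator of the entropic self-coupling $\pi_{X,X}=k\cdot(\alpha\otimes\alpha)$.

For $\psi\in C^2(\Om)$, consider the closed convex set
\[
\cC(\psi)=\{g\in\cH:\ g\ge\psi\text{ on }\Om,\ \ g=\psi\text{ on }Y\},
\]
which is nonempty by Lemma \ref{lem:majorant}. The central object of the paper is the unique solution of the obstacle problem
\begin{equation}\label{eq:obstacle}
h=\operatorname*{arg\,min}_{g\in\cC(pU)}\|g\|.
\end{equation}

A function is \textit{flat} if it vanishes on $Y$ together with its gradient. The orthogonal complement of the flat elements of $\cH$ is $\cH_0=\{\sum_m\ell_mk_{y_m}:\ell_m\text{ affine}\}$. Let $h_0$ be the Hermite interpolant of $pU$, that is, the element of $\cH_0$ for which $h_0-pU$ is flat. Finally, fix smooth cutoffs $0\le\chi_m\le1$ with disjoint supports and $\chi_m=1$ near $y_m$. Put $T\phi=\sum_m\chi_m\,[\phi(y_m)+\nabla\phi(y_m)\cdot(x-y_m)]$.

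\section{Theoretical Guarantees}

The assumptions are listed in Appendix \ref{app:assumptions} and the proofs are in Appendix \ref{app:proofs}. The first two theorems need only margin separation (Assumption \ref{ass:margin}), which holds for all patterns once $r$ is small.

\begin{theorem}[Existence of memories and retrieval error]\label{thm:error}
Let Assumption \ref{ass:margin} hold. There are constants $C$ and $\beta_0$ such that, for all $\beta\ge\beta_0$, a memory exists and
\[
S_\eps(\xi,X)\le Ce^{-2\beta\Delta_*}
\]
for every memory $\xi$. The same bound holds for every $\xi\in B$ with $E(\xi)\le E(X)$.
\end{theorem}

The last sentence covers the $M$-atom minimizer of \citet{mm}. The next theorem describes the error itself.

\begin{theorem}[L\'evy form of cross-talk and criterion for extra atoms]\label{thm:levy}
Let Assumption \ref{ass:margin} hold, and let $\xi_\beta$ be any choice of memories. The following hold as $\beta\to\infty$.
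\begin{enumerate}
\item For every $\phi\in C^2(\Om)$,
\[
\int\phi\,d\xi_\beta=\int\phi\,dX+t\,\cL\phi+o(t).
\]
Here $\cL$ is the unique continuous linear functional on $C^2(\Om)$ such that
\[
\cL\phi=\langle h,p\phi\rangle-\int\phi\,KU\,dX\qquad\text{whenever }p\phi\in\cH.
\]
\item There are $c_m\in\R$, $v_m\in\R^d$, matrices $A_m\succeq0$ and a measure $\rho\ge0$ on $\Om\setminus Y$ with $\int d_Y^2\,d\rho<\infty$, such that
\[
\cL\phi=\sum_m\Bigl[c_m\phi(y_m)+v_m\cdot\nabla\phi(y_m)+\tfrac12\tr\bigl(A_m\nabla^2\phi(y_m)\bigr)\Bigr]+\int(\phi-T\phi)\,d\rho .
\]
The measure $\rho$ is carried by the contact set $\{h=pU\}$, and $\tr\bigl(A_m\nabla^2(h-pU)(y_m)\bigr)=0$ for every $m$.
\item The retrieval error satisfies
\[
\frac{S_\eps(\xi_\beta,X)}{t^2}\longrightarrow\frac\eps2\Bigl[\|h-pKU\|^2+\int\bigl(U(x)-U(y)\bigr)^2d\pi_{X,X}\Bigr].
\]
The limit is positive if the nearest competitor is unique.
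\item The spread around the stored atoms satisfies
\[
\frac1t\int d_Y^2\,d\xi_\beta\longrightarrow\tau:=\sum_m\tr A_m+\int d_Y^2\,d\rho .
\]
We have $\tau=0$ if and only if $h_0\ge pU$ on $\Om$. If $\tau>0$, then for large $\beta$ every memory has more than $M$ support points.
\end{enumerate}
\end{theorem}

The coefficients $c_m$ and $v_m$ describe reweighting and motion. The matrix $A_m$ describes spreading in a shrinking neighborhood of $y_m$. We call a point of $\supp\rho\subset\Om\setminus Y$ a \textit{ghost}: each of its neighborhoods receives mass at least a positive constant times $t$. When $\tau>0$, the Wasserstein error $W_2^2(\xi_\beta,X)$ is at least $(\tau+o(1))t$, although the Sinkhorn error is $O(t^2)$. The proof also applies to the Sinkhorn barycenter of $X$ and $X_j$ with weights $(1-t,t)$, with $J=\{j\}$ and $t\to0$.

One might expect $\tau$ to disappear with the regularization. Indeed, for two patterns and $\eps=0$, the minimizer lies on a Wasserstein geodesic at time $O(t)$, so its spread is $O(t^2)$. The next two theorems show that the limit $\eps\to0$ is different. They use Assumption \ref{ass:unique}: there is a unique $W_2$-nearest competitor $X'=\sum_nb'_n\delta_{z_n}$, and a unique optimal plan $\pi^0$ from $X$ to $X'$.

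Let $Z_m$ be the destination of $y_m$ under $\pi^0$, viewed as a random vector and centered to have mean zero. Its sub-Gaussian variance proxies form the set
\[
\mathcal V_m=\bigl\{V=V^\top:\ \log\mathbb E\,e^{\theta\cdot Z_m}\le\tfrac12\theta^\top V\theta\ \text{ for all }\theta\in\R^d\bigr\}.
\]
This set is closed and convex, and it is nonempty by Hoeffding's lemma. Let $V_m$ be its element of least Frobenius norm.

\begin{theorem}[Spread of split atoms and the sub-Gaussian variance proxy]\label{thm:split}
Let Assumption \ref{ass:unique} hold. Then
\[
\lim_{\eps\to0}\tau=\sum_mb_m\tr V_m .
\]
The limit is positive exactly when $\pi^0$ splits an atom of $X$. If $V_m\ne\operatorname{Cov}Z_m$ for some $m$, in particular if some $Z_m$ has a nonzero third moment, then ghosts exist for all small $\eps$.
\end{theorem}

For example, suppose that $y_m$ sends fractions $a$ and $1-a$ of its mass to $z$ and $z'$, with $0<a<1/2$. The optimal Bernoulli proxy \citep{kearns,buldygin} gives
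\[
V_m=\frac{1-2a}{2\log\frac{1-a}{a}}\,(z-z')(z-z')^\top .
\]
For small $a$, this is far larger than the covariance $a(1-a)(z-z')(z-z')^\top$.

For uniform weights, as in the experiments of Mustafi and Mukherjee, $\pi^0$ is a matching and all $V_m$ vanish. The next theorem shows that $\tau$ is typically still positive.

\begin{theorem}[Ghosts at a fixed distance for matched patterns]\label{thm:ghost}
Let Assumption \ref{ass:unique} hold, and let $\pi^0$ be the matching $y_m\mapsto z_m$. Suppose that, for some pair with $|y_n-y_m|=s$, the vectors $y_n-y_m$ and $z_n-z_m$ are not parallel. Let $(\pi^\eps_{mn})$ be the entropic plan from $X$ to $X'$. Put $I_{mn}=\eps\log(\pi^\eps_{mm}/\pi^\eps_{mn})$ and
\[
\Gamma_\eps(x)=\min_{m\ne n}\Bigl\{\tfrac12|x-y_m|^2+\bigl(I_{mn}-(x-y_m)\cdot(z_n-z_m)\bigr)_+\Bigr\}.
\]
Then for all small $\eps$ there is a ghost $x_\eps$, which can be chosen so that
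\[
\liminf_{\eps\to0}d_Y(x_\eps)>0\qquad\text{and}\qquad\Gamma_\eps(x_\eps)-\min_{\Om}\Gamma_\eps\longrightarrow0 .
\]
\end{theorem}

The $(m,n)$ term of $\Gamma_\eps$ is minimized over $\R^d$ at $y_m+\min\{1,I_{mn}/|z_n-z_m|^2\}(z_n-z_m)$. Away from $\partial\Omega$, the ghost is therefore displaced from a stored atom along a difference of two atoms of the competitor. For instance, let $\Omega$ be a large disc, and let $X$ and $X'$ be uniform on $\{\pm(1,0)\}$ and $\{\pm(1,1)\}$. Then $I_{12}=I_{21}=2$, and $x_\eps$ approaches $\{\pm(\frac12,-\frac12)\}$, where neither pattern has any mass.

\begin{corollary}[Generic memories have more than $M$ support points]\label{cor:generic}
Let $d\ge2$, and fix any positive weights for the patterns. For Lebesgue-almost every choice of their atoms, there is $\eps_0>0$ such that $\tau>0$ for all $\eps<\eps_0$. For such $\eps$, under Assumption \ref{ass:margin} and for large $\beta$, every $M$-atom measure in $B$ has a positive SHK reaction rate at some point of $\Om$. In particular, none of them is a local minimizer of $E$ on $\cP$.
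\end{corollary}

\section{Conclusion}

The obstacle problem \eqref{eq:obstacle} determines, to first order, what a Sinkhorn memory recalls. The result is closer to the stored pattern in Sinkhorn divergence than was known, but for generic patterns and small $\eps$ it is not an $M$-point cloud. The restriction to $M$ atoms thus changes the minimizers of the model. Our statements are asymptotic, with $\beta\to\infty$ taken before $\eps\to0$, and they concern equilibria. We do not prove that the memory is unique at finite $\beta$, or that the SHK flow converges to it.

\appendix
\section*{Appendix}

\section{Kernel form of the Sinkhorn divergence and its first variation}\label{app:kernel}

We use the following results of \citet{feydy}. On $\cP$, the divergence $S_\eps$ is weakly continuous, convex in each argument, and positive off the diagonal. Once their additive constant is fixed, the Schr\"odinger potentials $(f_{\mu,\nu},g_{\mu,\nu})$ depend continuously on $(\mu,\nu)$ in the uniform norm. With the choice $f_{\xi,\xi}=g_{\xi,\xi}$, the first variation of $F_j$ is $f_{\xi,X_j}-f_{\xi,\xi}$.

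Define
\[
p_\xi=e^{-f_{\xi,\xi}/\eps},\qquad\alpha_\xi=\xi/p_\xi,\qquad q_{\xi,j}=e^{-f_{\xi,X_j}/\eps},\qquad\gamma_{\xi,j}=e^{g_{\xi,X_j}/\eps}X_j .
\]
We fix the additive constant by giving $\gamma_{\xi,j}$ the same total mass as $\alpha$. Thus $\gamma_{X,i}=\alpha_X=\alpha$ and $q_{X,i}=p_X=p$. The Schr\"odinger system gives
\[
p_\xi=k*\alpha_\xi,\qquad \|p_\xi\|^2=\int p_\xi\,d\alpha_\xi=1,\qquad q_{\xi,j}=k*\gamma_{\xi,j}.
\]
The entropic plan from $\xi$ to $X_j$ is $\pi_{\xi,X_j}=k\cdot\bigl((\xi/q_{\xi,j})\otimes\gamma_{\xi,j}\bigr)$. The mass of $\alpha_\xi$ lies between $1$ and $(\min_{\Om\times\Om}k)^{-1/2}$. Hence the first variations $\eps\log(p_\xi/q_{\xi,j})$ are bounded in $C^2(\Om)$, uniformly in $\xi$.

For finite measures, let $\KL(u\nu\,|\,\nu)=\int(u\log u-u+1)\,d\nu\ge0$, and take $\nu=k\cdot(\alpha_\xi\otimes\alpha)$. Since $-\frac12\OT(\xi,\xi)=\eps\int\log p_\xi\,d\xi$, we have $F_i(\xi)=\eps\int\log(d\pi_{\xi,X}/d\nu)\,d\pi_{\xi,X}$. The mass of $\nu$ is $\langle p_\xi,p\rangle=1-\frac12\|p_\xi-p\|^2$. Therefore
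\begin{equation}\label{eq:identity}
F_i(\xi)=\eps\KL\bigl(\pi_{\xi,X}\,\big|\,k\cdot(\alpha_\xi\otimes\alpha)\bigr)+\tfrac\eps2\|p_\xi-p\|^2 .
\end{equation}

The first variation of $E$ is $\eps\sum_jw_j(\xi)\log(p_\xi/q_{\xi,j})$. So $\xi\in B$ is a memory exactly when there is a constant $\lambda_\xi$ with
\begin{equation}\label{eq:foc}
\log p_\xi\ge\lambda_\xi+\sum_jw_j(\xi)\log q_{\xi,j}\quad\text{on }\Om,\quad\text{with equality on }\supp\xi .
\end{equation}
By convexity, a memory $\xi$ minimizes $\sum_jw_j(\xi)F_j(\cdot)$ over $\cP$.

We also use two standard descriptions of $\cH$. In Fourier terms, $\|g\|^2=c_d\,\eps^{-d/2}\int|\hat g(\theta)|^2e^{\eps|\theta|^2/2}d\theta$. For each $y\in\R^d$, the functions
\begin{equation}\label{eq:basis}
k_y(x)\,\frac{(x-y)^a}{\sqrt{a!\,\eps^{|a|}}},\qquad a\in\mathbb N_0^d,
\end{equation}
form an orthonormal basis \citep{steinwart}. In particular $|g(x)|\le\|g\|$, and $\cH_0^\perp$ consists of the flat elements of $\cH$.

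\section{Assumptions}\label{app:assumptions}

\begin{asu}[Margin separation]\label{ass:margin}
The radius $r>0$ is such that, for some $\Delta>0$, we have $F_j-F_i\ge\Delta$ on $B$ for all $j\ne i$.
\end{asu}

This is the margin condition of \citet{mm}, stated on $\cP$. By compactness and continuity, it holds for any given $\Delta\in(0,\Delta_*)$ when $r$ is small enough. Evaluating it at $X$ shows that $\Delta\le\Delta_*$ in all cases. The objects $h,\cL,\rho,\tau$ do not depend on $r$.

\begin{asu}[Unique competitor and unique plan]\label{ass:unique}
Exactly one pattern $X'=X_j$, $j\ne i$, minimizes $W_2(X,X_j)$. The quadratic-cost optimal plan $\pi^0$ from $X$ to $X'$ is unique.
\end{asu}

The entropy term is bounded on couplings of finitely supported measures. Hence $S_\eps\to\frac12W_2^2$ on the patterns as $\eps\to0$. Under Assumption \ref{ass:unique}, it follows that $J=\{j\}$ for small $\eps$ and that $\pi^\eps\to\pi^0$.

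\section{Proof of main theoretical results}\label{app:proofs}

A linear functional $\Lambda$ on $C^2(\Om)$ is \textit{positive off $Y$} if $\Lambda\phi\ge0$ whenever $\phi\ge0$ and $\phi|_Y=0$. Such functions $\phi$ are flat, because $Y\subset\Omega$. We say that $f\in\cH$ \textit{represents} $\Lambda$ if $\Lambda g=\langle f,g\rangle$ for all $g\in\cH$. The lemmas used below are proved in Appendix \ref{app:aux}.

\subsection{Proof of Theorem \ref{thm:error}}

\begin{proof}
Constants are independent of $\xi$ and $\beta$. Put $Z(\xi)=\sum_{j\ne i}e^{-\beta(F_j(\xi)-F_i(\xi))}$, so that $E=F_i-\beta^{-1}\log(1+Z)$. If $\xi\in B$ and $E(\xi)\le E(X)$, then
\[
\beta F_i(\xi)\le\log\frac{1+Z(\xi)}{1+Z(X)}\le\bigl(Z(\xi)-Z(X)\bigr)_+ .
\]
The margin at $\xi$ bounds the right side by $Ne^{-\beta\Delta}$, so $\beta\sqrt{F_i(\xi)}\to0$ uniformly in such $\xi$. Lemma \ref{lem:lipschitz} gives $Z(\xi)\le Z(X)\exp\bigl(C\beta\sqrt{F_i(\xi)}\bigr)$, and $Z(X)\le Nt$. Hence $\beta F_i(\xi)\le C\beta t\sqrt{F_i(\xi)}$ for large $\beta$, which gives $F_i(\xi)\le Ct^2$.

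In particular, a minimizer of $E$ on the compact set $B$ has $F_i<r$ for large $\beta$. It is then a local minimizer on $\cP$, and so a memory.

Now let $\xi$ be any memory, and write $w_j=w_j(\xi)$. Since $\xi$ minimizes $\sum_jw_jF_j$, Lemma \ref{lem:lipschitz} gives
\[
w_iF_i(\xi)\le\sum_{j\ne i}w_j\bigl(\Delta_j-F_j(\xi)\bigr)\le C(1-w_i)\sqrt{F_i(\xi)} .
\]
The margin gives $1-w_i\le Ne^{-\beta\Delta}$. Thus $\sqrt{F_i(\xi)}\le C(1-w_i)=o(1/\beta)$, and $\beta(F_j(\xi)-\Delta_j)\to0$ for every $j$. Consequently
\begin{equation}\label{eq:weights}
w_j/t\longrightarrow\mathbf 1_{\{j\in J\}}\qquad(j\ne i),
\end{equation}
and $F_i(\xi)\le C(1-w_i)^2\le Ct^2$.
\end{proof}

The exponent is also optimal for the $M$-atom minimizer $\xi$ of \citet{mm}. Write $\bar\mu$ for the mean of $\mu$. Translating $\xi$ by $v$ adds $v\cdot(\bar\xi-\bar X_j)+|v|^2/2$ to $F_j$, so stationarity gives $\bar\xi=\sum_jw_j\bar X_j$. Since $\beta\sqrt{F_i(\xi)}\to0$, \eqref{eq:weights} holds here too. Lemma \ref{lem:lipschitz} then gives $F_i(\xi)\ge ct^2$ whenever $\sum_{j\in J}(\bar X_j-\bar X)\ne0$.

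\subsection{Proof of Theorem \ref{thm:levy}}

\begin{proof}
Write $\xi=\xi_\beta$ and $\psi=pU$. By Theorem \ref{thm:error}, $\xi\to X$ weakly. Hence $\alpha_\xi\to\alpha$ weakly, $\gamma_{\xi,j}\to\gamma_{X,j}$, and $\lambda_\xi\to0$ in \eqref{eq:foc}.

\medskip\noindent\textit{Step 1: convergence to the obstacle problem.} Put
\[
\gamma=e^{\lambda_\xi}\gamma_{\xi,i},\qquad q=k*\gamma,\qquad U_\beta=\sum_{j\ne i}\frac{w_j}{t}\log\frac{q_{\xi,j}}{q_{\xi,i}} .
\]
The measure $\gamma$ is carried by $Y$ and tends to $\alpha$. Each $q_{\xi,j}$ is a sum of $M$ fixed Gaussians with convergent coefficients. So \eqref{eq:weights} gives $U_\beta\to U$ in $C^2(\Om)$. Condition \eqref{eq:foc} reads $p_\xi\ge qe^{tU_\beta}$, with equality on $\supp\xi$. Define
\[
\Lambda_\beta=\frac{\alpha_\xi-\gamma}{t},\qquad h_\beta=\frac{p_\xi-q}{t},\qquad\psi_\beta=q\,\frac{e^{tU_\beta}-1}{t}.
\]
The signed measure $\Lambda_\beta$ is positive off $Y$ and is represented by $h_\beta$. We have $h_\beta\ge\psi_\beta$, with equality on $\supp\alpha_\xi$, and $\psi_\beta\to\psi$ in $C^2(\Om)$.

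By Lemma \ref{lem:majorant}, $\cC(\psi_\beta-\psi)$ contains an element of norm $o(1)$. Adding it to $h$ gives $g_\beta\in\cC(\psi_\beta)$ with $g_\beta\to h$ in $\cH$. Since $\Lambda_\beta(g_\beta-\psi_\beta)\ge0$,
\begin{equation}\label{eq:key}
0\le\frac1t\int(h_\beta-\psi_\beta)\,d\gamma=\Lambda_\beta\psi_\beta-\|h_\beta\|^2\le\langle h_\beta,g_\beta\rangle-\|h_\beta\|^2 .
\end{equation}
It follows that $\|h_\beta\|\le\|g_\beta\|\to\|h\|$, and then that $h_\beta-\psi_\beta=O(t)$ on $Y$. Every weak limit point of $h_\beta$ therefore lies in $\cC(\psi)$ and has norm at most $\|h\|$, so it equals $h$. Together with the norm bound, this gives $h_\beta\to h$ strongly.

By Lemma \ref{lem:majorant}, the $\Lambda_\beta$ are uniformly bounded on $C^2(\Om)$, and they converge on the dense subspace $\cH$. They therefore converge on all of $C^2(\Om)$ to a functional $\Lambda$, which is positive off $Y$ and represented by $h$. Passing to the limit in \eqref{eq:key} gives
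\begin{equation}\label{eq:slack}
\Lambda(h-\psi)=0 .
\end{equation}

\medskip\noindent\textit{Step 2: the marginal constraint.} Write $\gamma=(1+t\eta_\beta)\alpha$, where $\eta_\beta:Y\to\R$ and $t\eta_\beta\to0$. By the equality on $\supp\xi$,
\begin{equation}\label{eq:plan}
\pi_{\xi,X}=k\cdot\bigl((e^{tU_\beta}\alpha_\xi)\otimes\gamma\bigr).
\end{equation}
Its second marginal is $X=p\alpha$, so $(1+t\eta_\beta)\,k*(e^{tU_\beta}\alpha_\xi)=p$ on $Y$. Now $p_\xi=p+t\,pK\eta_\beta+th_\beta$, and $h=pU$ on $Y$. Hence, on $Y$,
\[
k*(e^{tU_\beta}\alpha_\xi)=p_\xi+t\,pKU+o(t)=p\,\bigl[1+t(K\eta_\beta+U+KU)+o(t)\bigr].
\]
Substituting gives $(I+K)(\eta_\beta+U)=o(1+\max_Y|\eta_\beta|)$ on $Y$. The operator $K$ is positive semidefinite on $L^2(X)$, because $\int\phi K\phi\,dX=\|k*(\phi\alpha)\|^2$. So $I+K$ is invertible, and
\begin{equation}\label{eq:derivative}
\eta_\beta\to-U\ \text{ on }Y,\qquad\frac{p_\xi-p}{t}\to h-pKU\ \text{ in }\cH .
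\end{equation}
Using $\xi-X=p(\alpha_\xi-\gamma)+p(\gamma-\alpha)+(p_\xi-p)\alpha_\xi$, we obtain
\[
\frac1t\int\phi\,d(\xi-X)\to\Lambda(p\phi)-\int\phi U\,dX+\int\phi\,(U-KU)\,dX=\Lambda(p\phi)-\int\phi\,KU\,dX=:\cL\phi .
\]
This proves part 1. Uniqueness follows from the density of $\cH$ in $C^2(\Om)$.

\medskip\noindent\textit{Step 3: the L\'evy form.} Let $\Theta(x)=\prod_m|x-y_m|^2$. We have $d_Y^2\le C\Theta$, so part 1 shows that the measures $t^{-1}d_Y^2\,\xi_\beta$ have bounded mass. Compactify $\Om\setminus Y$ by attaching a sphere of directions at each $y_m$, and let $\sigma$ be a weak limit point of these measures. For flat $\phi\in C^2(\Om)$, the ratio $\phi/d_Y^2$ extends continuously, with value $\frac12e^\top\nabla^2\phi(y_m)e$ in direction $e$ at $y_m$. Let $A_m$ be the integral of $ee^\top$ against $\sigma$ over the $m$th sphere, and let $\rho=d_Y^{-2}\sigma$ on $\Om\setminus Y$. Then
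\begin{equation}\label{eq:flat}
\cL\phi=\Lambda(p\phi)=\frac12\sum_m\tr\bigl(A_m\nabla^2\phi(y_m)\bigr)+\int\phi\,d\rho\qquad\text{for flat }\phi .
\end{equation}
Functions vanishing near $Y$ determine $\rho$, and then \eqref{eq:flat} determines the $A_m$. So neither depends on the limit point. The mass of $\sigma$ is $\tau$, which proves the limit in part 4.

For general $\phi$, apply \eqref{eq:flat} to $\phi-T\phi$, and note that $\cL(T\phi)$ is linear in the values and gradients of $\phi$ on $Y$. This gives the formula in part 2. Next take the nonnegative flat function $\phi=(h-\psi)/p$. Every term on the right of \eqref{eq:flat} is nonnegative, and by \eqref{eq:slack} their sum is zero. This gives the two remaining claims of part 2.

\medskip\noindent\textit{Step 4: the constant.} By \eqref{eq:plan} and \eqref{eq:derivative}, the density of $\pi_{\xi,X}$ with respect to $k\cdot(\alpha_\xi\otimes\alpha)$ is $1+t(U(x)-U(y))+o(t)$, uniformly on $\Om\times Y$. The reference measure tends weakly to $\pi_{X,X}$. The limit in part 3 now follows from \eqref{eq:identity} and \eqref{eq:derivative}.

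If the limit is zero, then $U$ equals a constant $c$ on $Y$ and $h=cp$, so $U\le c$ on $\Om$. Since $-\eps U$ is the first variation of the convex functional $\sum_{j\in J}F_j$ at $X$, the measure $X$ minimizes this functional. When $J=\{j\}$, this contradicts $X\ne X_j$.

\medskip\noindent\textit{Step 5: the criterion.} Every $g\in\cC(\psi)$ differs from $\psi$ by a flat function, so its projection on $\cH_0$ is $h_0$. If $h_0\ge\psi$, it follows that $h=h_0$. The function $p\Theta$ is a flat element of $\cH$, so $\cL\Theta=\langle h_0,p\Theta\rangle=0$, and hence $\tau=0$. Conversely, if $\tau=0$, then \eqref{eq:flat} shows that $h$ is orthogonal to the flat elements of $\cH$. So $h_0=h\ge\psi$.

Finally, suppose that $\xi_\beta$ has at most $M$ support points along a sequence $\beta\to\infty$. Since $\xi_\beta\to X$, it eventually has exactly $M$ atoms $x_m\to y_m$, with weights tending to $b_m$. Part 1, applied to the coordinates of $\chi_m(x)(x-y_m)$, gives $|x_m-y_m|=O(t)$. Then $\int d_Y^2\,d\xi_\beta=O(t^2)$, so $\tau=0$.
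\end{proof}

\subsection{Proof of Theorem \ref{thm:split}}

From here on $\eps\to0$, and constants are independent of $\eps$. A quantity is \textit{negligible} if it is $O(e^{-c/\eps})$ for some $c>0$. Write $\alpha=\sum_m\alpha_m\delta_{y_m}$ and $p_m=\alpha_mk_{y_m}$, so that $p=\sum_mp_m$. The equations $\alpha_mp(y_m)=b_m$ give $\alpha_m^2\le b_m\le\alpha_m^2+Me^{-s^2/2\eps}$. Hence $\alpha_m^2\to b_m$.

\begin{proof}
Let $\Psi_m^\eps$ be the cumulant generating function of the centered destination of $y_m$ under $\pi^\eps$, and let $\Psi_m^0$ be that of $Z_m$. Apply Lemma \ref{lem:reduction} with $L_m(x)=\Psi_m^\eps((x-y_m)/\eps)$, and let $\tilde\psi,\tilde h,R$ be as in that lemma.

For tuples $G=(G_m)$ and $G'=(G'_m)$ of symmetric matrices, put
\[
Q_G(x)=\frac1{2\eps}\sum_mp_m(x)\,(x-y_m)^\top G_m(x-y_m),\qquad[G,G']=\frac12\sum_mb_m\tr(G_mG_m').
\]
The basis \eqref{eq:basis} gives, for $g\in\cH$,
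\begin{equation}\label{eq:pairing}
\langle g,Q_G\rangle=\frac\eps2\sum_m\alpha_m^2\tr\bigl(G_m\nabla^2(g/p_m)(y_m)\bigr).
\end{equation}
In particular $\langle Q_G,Q_{G'}\rangle\to[G,G']$. We first show that $\|\eps\tilde h-Q_V\|\to0$, where $V=(V_m)$.

\medskip\noindent\textit{Step 1: upper bound on the norm.} The functions $\Psi_m^\eps$ and $\Psi_m^0$ vanish at $0$ together with their gradients, and they lie between $0$ and $C|\theta|$. Moreover $\Psi_m^\eps\to\Psi_m^0$ in $C^2$ on bounded sets. Hence $\sup_{\theta\ne0}|\Psi_m^\eps(\theta)-\Psi_m^0(\theta)|/|\theta|^2\to0$.

Fix $\delta>0$ and put $G_m=V_m+\delta I$. For small $\eps$, the function
\[
D_m(x)=p_m(x)\bigl[\tfrac12\theta^\top G_m\theta-\Psi_m^\eps(\theta)\bigr],\qquad\theta=(x-y_m)/\eps,
\]
is nonnegative and vanishes at $y_m$. We have
\[
\eps^{-1}Q_G-\tilde\psi=\sum_m\chi_mD_m+R',\qquad R'=R+\sum_m(1-\chi_m)D_m,
\]
and $R'$ is negligible in $C^2(\Om)$. By Lemma \ref{lem:majorant}, $\cC(-R')$ contains an element of negligible norm. Adding it to $\eps^{-1}Q_G$ gives an element of $\cC(\tilde\psi)$. Since $\tilde h$ has least norm in this set and $\delta$ is arbitrary,
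\begin{equation}\label{eq:upper}
\limsup_{\eps\to0}\|\eps\tilde h\|^2\le[V,V].
\end{equation}

\medskip\noindent\textit{Step 2: identification of the limit.} Put $V_m^\eps=\eps^2\nabla^2(\tilde h/p_m)(y_m)$. These matrices are bounded, by \eqref{eq:pairing} and \eqref{eq:upper}. Let $(c_a)$ be the coefficients of $\eps\tilde h$ in the basis \eqref{eq:basis} centered at $y_m$. For fixed $\theta$,
\[
\frac{\tilde h}{p_m}(y_m+\eps\theta)=\frac1{\alpha_m}\sum_ac_a\,\eps^{|a|/2-1}\frac{\theta^a}{\sqrt{a!}}=\tfrac12\theta^\top V_m^\eps\theta+o(1).
\]
Indeed, the terms with $|a|\ge3$ sum to $O(\sqrt\eps)$ by Cauchy--Schwarz. The terms with $|a|\le1$ are negligible, because $\tilde h-\tilde\psi$ is flat and the value and gradient of $\tilde\psi$ at $y_m$ are negligible.

On the other hand, $\tilde h\ge\tilde\psi$ and $(\tilde\psi/p_m)(y_m+\eps\theta)\to\Psi_m^0(\theta)$. So every limit point $V_m'$ of $V_m^\eps$ lies in $\mathcal V_m$. As $V_m$ is the projection of $0$ on this convex set, $\tr(V_m'V_m)\ge\tr(V_m^2)$. By \eqref{eq:pairing}, $\liminf\langle\eps\tilde h,Q_V\rangle\ge[V,V]$. Combining this with \eqref{eq:upper} gives
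\begin{equation}\label{eq:strong}
\|\eps\tilde h-Q_V\|\to0,\qquad\text{and hence}\qquad V_m^\eps\to V_m .
\end{equation}

\medskip\noindent\textit{Step 3: the spread.} Fix any tuple $G$. The functions \eqref{eq:basis} with $|a|\le1$ and $y\in Y$ span $\cH_0$. Their Gram matrix tends to the identity, and their inner products with $Q_G$ are negligible. So the projection of $2\eps Q_G$ on $\cH_0$ is $\sum_m\ell_mp_m$, where the affine functions $\ell_m$ have negligible coefficients. The function
\[
\phi_G=\sum_m\frac{p_m}{p}\bigl[(x-y_m)^\top G_m(x-y_m)-\ell_m\bigr]
\]
is flat, and $p\phi_G\in\cH$. Since $h-\tilde h\in\cH_0$, \eqref{eq:strong} gives
\begin{equation}\label{eq:moment}
\cL\phi_G=\langle\tilde h,p\phi_G\rangle=2\langle\eps\tilde h,Q_G\rangle+o(1)\longrightarrow\sum_mb_m\tr(V_mG_m).
\end{equation}
On the ball of radius $s/3$ about $y_m$, the difference $\phi_G-(x-y_m)^\top G_m(x-y_m)$ is negligible in $C^2$, and it vanishes with its gradient at $y_m$. Take all $G_m=I$. Then also $\phi_G\to d_Y^2$ uniformly, since $p_m/p\le C\exp\bigl(-(|x-y_m|^2-d_Y^2)/2\eps\bigr)$. Thus $\phi_G=(1+o(1))\,d_Y^2$ uniformly on $\Om$. Parts 1 and 4 of Theorem \ref{thm:levy} give $\cL\phi_G=(1+o(1))\tau$, so $\tau\to\sum_mb_m\tr V_m$.

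Let $\Sigma_m=\operatorname{Cov}Z_m$. Expanding $\Psi_m^0$ at $0$ shows that $V_m\succeq\Sigma_m$. Hence $\tr V_m>0$ exactly when $Z_m$ is not identically zero.

\medskip\noindent\textit{Step 4: ghosts.} Suppose that $\rho=0$ along a sequence $\eps\to0$. The $A_m$ are bounded because $\tau$ is. So \eqref{eq:flat} and \eqref{eq:moment} give $A_m\to b_mV_m$. The function $h-pU=\tilde h-\tilde\psi$ is flat, and therefore
\[
\frac{\eps^2}{\alpha_m}\nabla^2(h-pU)(y_m)=\eps^2\nabla^2\Bigl(\frac{\tilde h-\tilde\psi}{p_m}\Bigr)(y_m)\longrightarrow V_m-\Sigma_m .
\]
Part 2 of Theorem \ref{thm:levy} now gives $\tr\bigl(V_m(V_m-\Sigma_m)\bigr)=0$. Hence
\[
\tr\bigl((V_m-\Sigma_m)^2\bigr)=-\tr\bigl(\Sigma_m(V_m-\Sigma_m)\bigr)\le0,
\]
and $V_m=\Sigma_m$ for every $m$. This proves that ghosts exist for small $\eps$ if some $V_m\ne\Sigma_m$.

If $Z_m$ has a nonzero third moment, choose $\theta$ with $\mathbb E(\theta\cdot Z_m)^3>0$. Then $\Psi_m^0(u\theta)>\frac12u^2\theta^\top\Sigma_m\theta$ for small $u>0$. So $\Sigma_m\notin\mathcal V_m$, and $V_m\ne\Sigma_m$.
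\end{proof}

\subsection{Proof of Theorem \ref{thm:ghost}}

\begin{proof}
\textit{Step 1: the exponents.} The Gibbs form of $\pi^\eps$ gives
\begin{equation}\label{eq:pair}
I_{mn}+I_{nm}=(y_n-y_m)\cdot(z_n-z_m).
\end{equation}
Since $b_m=b'_m$, the off-diagonal entries of $\pi^\eps$ form a circulation on the complete directed graph. It is a sum of at most $M^2$ weighted simple cycles. Each pair $(m,n)$, $m\ne n$, therefore lies on a cycle of length at most $M$ whose entries are all at least $\pi^\eps_{mn}/M^2$.

By the Gibbs form, the product of the entries on a cycle equals the product of the corresponding diagonal entries times $e^{-g/\eps}$, where $g$ is the excess transport cost of the cycle. Uniqueness of $\pi^0$ gives $g\ge g_{\min}>0$. Thus $(\pi^\eps_{mn}/M^2)^M\le e^{-g_{\min}/\eps}$. Together with \eqref{eq:pair}, this shows that the $I_{mn}$ stay in a compact subset of $(0,\infty)$.

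Take any sequence $\eps\to0$, and pass to a subsequence along which $I_{mn}\to I^0_{mn}>0$. Then $\Gamma_\eps$ converges uniformly to the function $\Gamma_0$ defined with the $I_{mn}^0$. Let $\Gamma_*=\min_{\Om}\Gamma_0$, and let $\mathcal G$ be the compact set of minimizers.

\medskip\noindent\textit{Step 2: $\Gamma_*<s^2/8$ and $\mathcal G\cap Y=\emptyset$.} Take the pair in the hypothesis. By \eqref{eq:pair}, we may order it so that $I^0_{mn}\le v\cdot(z_n-z_m)$, where $v=(y_n-y_m)/2$. The component $v^\perp$ of $v$ orthogonal to $z_n-z_m$ is nonzero. For small $\delta>0$, the point $x=y_m+v-\delta v^\perp$ lies in $\Omega$, and
\[
\Gamma_0(x)\le\tfrac12|v-\delta v^\perp|^2<s^2/8 .
\]
At a stored atom $y_l$, the terms of $\Gamma_0$ with $m\ne l$ are at least $s^2/2$. Each term with $m=l$ decreases strictly when $x$ moves slightly from $y_l$ in the direction $z_n-z_l$, since $I^0_{ln}>0$. So $y_l\notin\mathcal G$.

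\medskip\noindent\textit{Step 3: the size of the obstacle.} Apply Lemma \ref{lem:reduction} with
\[
L_m=\log\Bigl(1+\sum_{n\ne m}\zeta_{mn}\Bigr),\qquad\zeta_{mn}(x)=\exp\frac{(x-y_m)\cdot(z_n-z_m)-I_{mn}}{\eps}.
\]
On $\Om$, the function $L_m$ and its first two derivatives are bounded by $\eps^{-C}\sum_{n\ne m}\min(1,\zeta_{mn})$. Also $L_m\ge(\log2)\min(1,\zeta_{mn})$ for each $n\ne m$. Since $\max_{m\ne n}k_{y_m}\min(1,\zeta_{mn})=e^{-\Gamma_\eps/\eps}$, we get, for $|a|\le2$,
\begin{equation}\label{eq:size}
|\partial^a\tilde\psi|\le\eps^{-C}\bigl(e^{-\Gamma_\eps/\eps}+e^{-s^2/8\eps}\bigr),\qquad\tilde\psi\ge ce^{-\Gamma_\eps/\eps}-\eps^{-C}e^{-s^2/8\eps}.
\end{equation}
By Step 2, it follows that
\begin{equation}\label{eq:lower}
\|\tilde h\|\ge\max_{\Om}\tilde\psi\ge e^{-(\Gamma_*+o(1))/\eps}.
\end{equation}

\medskip\noindent\textit{Step 4: $\rho$ charges every neighborhood of $\mathcal G$.} Let $O$ be a neighborhood of $\mathcal G$ in $\Om$ whose closure avoids $Y$. Let $\chi$ be smooth, supported in $O$, and equal to $1$ near $\mathcal G$. If $\rho(O)=0$, then $\tilde\Lambda(\chi\tilde\psi)=0$ by \eqref{eq:flat}. Lemmas \ref{lem:reduction} and \ref{lem:majorant} then give
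\[
\|\tilde h\|^2=\tilde\Lambda\bigl((1-\chi)\tilde\psi\bigr)\le\kappa_\eps\|\tilde h\|\,\|(1-\chi)\tilde\psi\|_{C^2}.
\]
On the support of $1-\chi$, the function $\Gamma_0$ exceeds $\Gamma_*$ by a fixed amount. So \eqref{eq:size} gives $\|\tilde h\|\le e^{-(\Gamma_*+c)/\eps}$ for some $c>0$ and small $\eps$. This contradicts \eqref{eq:lower}. Hence $\rho(O)>0$ eventually along the subsequence.

The initial sequence was arbitrary, so $\rho\ne0$ for all small $\eps$. Choose $x_\eps\in\supp\rho$ with $\Gamma_\eps(x_\eps)\le\inf_{\supp\rho}\Gamma_\eps+\eps$. Along each subsequence as above, $\Gamma_\eps(x_\eps)\to\Gamma_*$. Thus $x_\eps$ approaches $\mathcal G$, which has positive distance from $Y$. Both conclusions follow.
\end{proof}

\subsection{Proof of Corollary \ref{cor:generic}}

\begin{proof}
Under translation of $X_j$, the quantity $W_2^2(X,X_j)$ is a nonconstant quadratic function of the shift. By Fubini's theorem, the nearest competitor is unique for almost every choice of atoms. Two distinct vertices $\pi,\pi'$ of a transport polytope have the same cost only if $\sum_{m,n}(\pi-\pi')_{mn}\,y_m\cdot z_n=0$, which is a nontrivial polynomial equation. So Assumption \ref{ass:unique} holds almost everywhere. As $d\ge2$, almost everywhere no difference of two atoms of $X$ is parallel to a difference of two atoms of another pattern.

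If $\pi^0$ splits an atom of $X$, Theorem \ref{thm:split} gives $\tau>0$ for small $\eps$. Otherwise $\pi^0$ is induced by a map from $M$ atoms onto $M$ atoms. It is then a matching, and Theorem \ref{thm:ghost} gives $\tau>0$ for small $\eps$. By part 4 of Theorem \ref{thm:levy}, no $M$-atom measure $\xi\in B$ is a memory when $\beta$ is large. That is, $u_\xi(x)<0$ at some $x$, and moving a little mass to $x$ lowers $E$.
\end{proof}

\section{Auxiliary results}\label{app:aux}

Lemmas \ref{lem:majorant} and \ref{lem:lipschitz} use only Appendix \ref{app:kernel}. Lemma \ref{lem:reduction} uses the proof of Theorem \ref{thm:levy}.

\begin{lemma}[Touching majorants in the kernel space]\label{lem:majorant}
The space $\cH$ is dense in $C^2(\Om)$. There is a constant $\kappa_\eps$, with $\kappa_\eps=O(\eps^{-d/4})$ as $\eps\to0$, such that the following hold for all $\psi\in C^2(\Om)$.
\begin{enumerate}
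\item The set $\cC(\psi)$ contains an element of norm at most $\kappa_\eps\|\psi\|_{C^2}$.
\item If $\Lambda$ is positive off $Y$ and represented by $f$, then $|\Lambda\psi|\le\kappa_\eps\|f\|\,\|\psi\|_{C^2}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\omega(x)=\exp\bigl(-|x|^2/(2\max(1,\eps))\bigr)$. By the Fourier formula for the norm, $\omega P\in\cH$ for every polynomial $P$, and $\|\omega P\|\le C_P\,\eps^{-d/4}$ for $\eps\le1$. Polynomials are dense in $C^2(\Om)$, which gives the first claim.

Fix a linear Hermite interpolation scheme on $Y$ with polynomials of bounded degree. Let $P$ interpolate the values and gradients of $\psi/\omega$. Since $\Om$ is convex, Taylor's theorem gives
\[
|\psi/\omega-P|\le C\|\psi\|_{C^2}\,d_Y^2\le C'\|\psi\|_{C^2}\,\Theta,\qquad\Theta(x)=\prod_m|x-y_m|^2 .
\]
The constants do not depend on $\eps$ when $\eps\le1$. The function $g=\omega\,(P+C'\|\psi\|_{C^2}\Theta)$ proves part 1. For part 2, positivity off $Y$ gives $\Lambda\psi\le\Lambda g=\langle f,g\rangle$. Apply this to $\psi$ and to $-\psi$.
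\end{proof}

\begin{lemma}[Control of smooth observables near a stored pattern]\label{lem:lipschitz}
For fixed $\eps$ there is $C$ such that, for all $\xi\in\cP$, $\phi\in C^2(\Om)$ and $j$,
\[
\Bigl|\int\phi\,d(\xi-X)\Bigr|\le C\|\phi\|_{C^2}\sqrt{F_i(\xi)},\qquad|F_j(\xi)-\Delta_j|\le C\sqrt{F_i(\xi)} .
\]
\end{lemma}

\begin{proof}
Write $\xi-X=p(\alpha_\xi-\alpha)+(p_\xi-p)\alpha_\xi$. The measure $\alpha_\xi-\alpha$ is positive off $Y$ and represented by $p_\xi-p$. By Lemma \ref{lem:majorant}, the first term contributes at most $C\|\phi\|_{C^2}\|p_\xi-p\|$. So does the second, because $|p_\xi-p|\le\|p_\xi-p\|$ and $\alpha_\xi$ has bounded mass. Now \eqref{eq:identity} gives the first bound.

By convexity, $F_j(\xi)-F_j(X)$ lies between the integrals against $\xi-X$ of the first variations of $F_j$ at $X$ and at $\xi$. These are uniformly bounded in $C^2(\Om)$, so the second bound follows from the first.
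\end{proof}

\begin{lemma}[Reduction of the obstacle at small regularization]\label{lem:reduction}
Let Assumption \ref{ass:unique} hold and let $\eps$ be small. For each $m$, let $L_m$ differ by an affine function from $x\mapsto\log\sum_n\pi^\eps_{mn}e^{(x-y_m)\cdot z_n/\eps}$. Put
\[
R=\sum_mp_m\log(p/p_m),\qquad\tilde\psi=\sum_mp_mL_m-R,
\]
and let $\tilde h$ be the element of least norm in $\cC(\tilde\psi)$. Then the following hold.
\begin{enumerate}
\item $h-\tilde h=pU-\tilde\psi\in\cH_0$.
\item There is a functional $\tilde\Lambda$, positive off $Y$ and represented by $\tilde h$, that agrees with $\Lambda$ on flat functions and satisfies $\tilde\Lambda\tilde\psi=\|\tilde h\|^2$.
\item $\|R\|_{C^2(\Om)}\le\eps^{-C}e^{-s^2/8\eps}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $q=q_{X,j}=\sum_n\gamma_nk_{z_n}$, so that $U=\log(q/p)$. For fixed $m$, the entry $\pi^\eps_{mn}$ is proportional to $\gamma_nk(y_m,z_n)$. Also
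\[
k(x,z_n)=k(x,y_m)\,k(y_m,z_n)\,e^{(x-y_m)\cdot(z_n-y_m)/\eps}.
\]
So $\log(q/p_m)-L_m$ is affine. Since $pU=\sum_mp_m\log(q/p_m)-R$, the function $g_0=pU-\tilde\psi$ lies in $\cH_0$. We have $\cC(\tilde\psi)=\cC(pU)-g_0$. Elements of $\cC(pU)$ differ by flat functions, so $\langle g,g_0\rangle$ is constant on $\cC(pU)$. Hence $\tilde h=h-g_0$, which is part 1.

The element $g_0$ represents a linear combination $\Lambda_0$ of values and first derivatives on $Y$. Put $\tilde\Lambda=\Lambda-\Lambda_0$. It is represented by $\tilde h$ and agrees with $\Lambda$ on flat functions, so it is positive off $Y$. By \eqref{eq:slack}, $\tilde\Lambda(\tilde h-\tilde\psi)=\Lambda(h-pU)=0$. This is part 2.

For part 3, fix $x\in\Om$, let $y_m$ be a nearest atom, and write
\[
R=p\log\Bigl(1+\sum_{n\ne m}\frac{p_n}{p_m}\Bigr)+\sum_{n\ne m}p_n\log\frac{p_m}{p_n}.
\]
Each $\log(p_m/p_n)$ is affine with coefficients $O(1/\eps)$. For $|a|\le2$ we have $|\partial^ap_n|\le C\eps^{-2}p_n$ on $\Om$, and $p(x)\le Cp_m(x)$ by the choice of $m$. Therefore $|\partial^aR(x)|\le\eps^{-C}\sum_{n\ne m}p_n(x)$. Since $|x-y_n|\ge s/2$ for $n\ne m$, the bound follows.
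\end{proof}

\end{document}
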